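\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Poi}{\mathrm{Poi}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title[Lower bounds via relative log-concavity]
{Lower bounds in total variation via relative log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaramillo and Melbourne bound the total variation distance between relatively
log-concave measures by comparing their densities at one point. We prove a
converse for log-concave reference measures. Optimized over the exponential
family of the reference, the density ratio bound is within a constant factor of
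the true distance to that family. On $\Z$ the factor is at most $4e$. On $\R^d$
it is at most $e(2d+1)$, and its optimal value as the distance tends to zero is
$(d+1)^{d+1}/d^d$, which equals $4$ on the line. For relatively log-concave laws
and the Poisson, geometric or fixed-size binomial family, matching a well chosen
quotient of probabilities is optimal up to an absolute constant. Matching
expectations can lose an unbounded factor.
\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the accuracy of the convexity method for limit
theorems introduced by Jaramillo and Melbourne \cite{JM}. Let $\nu$ and $\mu$ be
probability measures on $\Z$ with masses $q_k$ and $p_k$, and suppose that
$d\nu/d\mu$ is log-concave. If $p_{\ell+1}/p_\ell=q_{\ell+1}/q_\ell>0$, then
$d\nu/d\mu$ is maximal at $\ell$, and therefore \cite[Theorem 2.1]{JM}
\begin{align}\label{eq:JM}
d_{TV}(\nu,\mu)\leq 1-\frac{p_\ell}{q_\ell}.
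\end{align}
In applications $\mu$ ranges over an exponential family, and its parameter is
chosen to match the quotient. The Poisson family covers all ultra log-concave
laws. These include Bernoulli sums, the size of a random independent set of a
matroid \cite{ALOV,BH}, and normalized intrinsic volumes \cite{Schneider}. Since
\eqref{eq:JM} reads only two atoms of $\nu$, one might expect finer methods to
improve on it substantially. We show that, for a log-concave reference on $\Z$,
no method and no choice of parameter can gain more than a constant factor over
the best density ratio bound.

\medskip\noindent
Matching upper and lower bounds are classical for Bernoulli sums, by work of
Barbour and Hall \cite{BarbourHall} and Ehm \cite{Ehm}, whose proofs use
independence. D\"umbgen, Samworth and Wellner \cite{DSW} use the maximal density
ratio as an upper bound for total variation and estimate it sharply for many
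specific pairs; see also \cite{DW}. Yu \cite{Yu} uses relative log-concavity to
identify best approximations in relative entropy. In the converse direction,
Meckes and Meckes \cite{MM} and Marsiglietti and Pandey \cite{MP} control the
relative entropy of an isotropic convex measure with respect to the Gaussian by
a nonlinear function of total variation. The closest result known to us is due
to Fern\'andez-Unzueta, Melbourne and Palafox-Castillo \cite{FMP}, who compare
all R\'enyi divergences of finite order from a strongly log-concave law to the
Gaussian. The maximal density ratio is the divergence of infinite order. For a
fixed reference no such comparison can reach it, because two nearby translates
of a Gaussian have an unbounded density ratio. Our results say that exponential
tilting is the only obstruction, and that the comparison with total variation
is linear once tilting is allowed.

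\medskip\noindent
The proofs combine two facts. The best density ratio is maximal at the
barycenter of the approximating measure. Also, a convex function cannot be far
below its mean at that point unless it deviates from its mean in $L^1$. We
obtain the sharp form of the second fact by contracting towards the barycenter
with a projective map, whose Jacobian compensates for the slope of the density.

\medskip\noindent
Section \ref{sec:discrete} states the discrete converse (Theorem
\ref{thm:main}). It also shows that \eqref{eq:JM} itself is optimal up to a
constant for the three discrete families used in \cite{JM} (Corollary
\ref{cor:quot}). As an application, the intrinsic volume law of the unit ball
of $\R^n$ is at distance of exact order $n^{-1/2}$ from the Poisson family, a
case left unresolved in \cite[Remark 2.14]{JM}. Theorem \ref{thm:main} is proved
in Section \ref{sec:proof}. Section \ref{sec:cont} treats $\R^d$ and contains
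the sharp constants.

\section{The discrete regime}\label{sec:discrete}
The following notation is used both on $\Z$, with counting measure, and on
$\R^d$, with Lebesgue measure. Let $\mu$ be a probability measure with density
$e^{-U}$, where $U$ is convex. Let $\nu=e^{\Phi}\mu$ be a probability measure,
where $\Phi$ is concave and equals $-\infty$ off the support of $\mu$. In
particular, $\nu$ is log-concave. On $\Z$ we assume throughout that $\nu$ is not
a point mass, and we extend convex and concave sequences to $\R$ by linear
interpolation. On $\R^d$ we take $U$ and $-\Phi$ lower semicontinuous, which
changes the densities only on a null set.

Put $\Lambda(\theta):=\log\int e^{\theta\cdot x}\mu(dx)$, and let $\Lambda^*$ be
its Legendre transform. The \emph{family} of $\mu$ consists of the measures
$\mu_\theta:=e^{\theta\cdot x-\Lambda(\theta)}\mu$ with
$\Lambda(\theta)<\infty$. Define
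\begin{align*}
\delta:=\inf_\theta d_{TV}(\nu,\mu_\theta),\qquad
\beta:=\inf_\theta\Big(1-\Big\|\frac{d\nu}{d\mu_\theta}\Big\|_\infty^{-1}\Big).
\end{align*}
Thus $\delta$ is the error of the best approximation in the family, and $\beta$
is the best density ratio bound. If $\mu_\theta\geq(1-c)\nu$ then
$d_{TV}(\nu,\mu_\theta)\leq c$, so $\delta\leq\beta$.

\begin{Theorem}\label{thm:main}
Let $\mu$ be log-concave on $\Z$, and let $\nu$ be log-concave with respect to
$\mu$ and not a point mass. Then
\begin{align*}
\delta\leq\beta\leq 4e\,\delta,\qquad\text{and}\qquad
\beta=1-\exp\Big\{-\max_{x\in\R}\big(\Phi(x)-\Lambda^*(x)\big)\Big\}.
\end{align*}
\end{Theorem}

Step I of the proof shows that $\beta<1$ and that $\beta$ is attained at a
member $\mu_*$ of the family. If $x_*$ is the mean of $\mu_*$, then
\begin{align}\label{eq:opt}
\nu=\frac{e^{-V}}{1-\beta}\,\mu_*,\qquad V\text{ convex},\qquad
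V\geq 0=V(x_*).
\end{align}
In particular, $\beta=\int(1-e^{-V})\,d\mu_*$.

\begin{Remark}\label{rem:const}
The constant $4e$ cannot be replaced by a number below $81/20$. Let $\mu$ give
the masses $(31,100,80,64,49)/324$ to $-2,\dots,2$, and let $X\sim\mu$. This law
is log-concave, with $\E X=0$ and $\E|X|=1$. Take
$\nu\propto e^{-\varepsilon|k|}\mu$. By Jensen's inequality
$\mu_\theta[0]\leq\mu[0]$, so $\theta=0$ is optimal and
\begin{align*}
\beta=1-\E e^{-\varepsilon|X|}=\varepsilon+O(\varepsilon^2),\qquad
\delta\leq\varepsilon\,\E(1-|X|)_++O(\varepsilon^2)
=\tfrac{20}{81}\varepsilon+O(\varepsilon^2).
\end{align*}
We have not determined the best constant on $\Z$.
\end{Remark}

\begin{Remark}
The log-concavity of $\mu$ cannot be dropped. For $\mu\propto(1,\varepsilon,1)$
and $\nu\propto(1,2\varepsilon,1)$ on $\{-1,0,1\}$ we have
$\delta\leq\varepsilon$, while the atom at $0$ gives
$\beta\geq1/(2+\varepsilon)$.
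\end{Remark}

We now return to the bound \eqref{eq:JM} as stated. Consider all $\ell$ with
$q_\ell q_{\ell+1}>0$ for which some member of the family has the quotient
$q_{\ell+1}/q_\ell$ at $\ell$. Let $b$ be the infimum of the resulting bounds
\eqref{eq:JM}, with $b:=1$ if there is no such $\ell$.

\begin{Corollary}[Optimality of matching quotients]\label{cor:quot}
Let the family be the Poisson laws, the geometric laws, or the binomial laws of
a fixed size $n$. If $\nu$ is log-concave with respect to it and is not a point
mass, then
\begin{align*}
\delta\leq b\leq 4e\,\delta+C\delta^2,
\end{align*}
where $C$ is an absolute constant.
\end{Corollary}

\begin{Remark}
For a Bernoulli sum with parameters $p_i$ and mean $\lambda$, the choice
$\ell=0$ in \cite[Corollary 2.5]{JM} misses the factor $1\wedge\lambda^{-1}$ of
the estimate $\delta\leq(1\wedge\lambda^{-1})\sum p_i^2$ from
\cite{BarbourHall}. Corollary \ref{cor:quot} shows that another $\ell$ recovers
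it. The corollary also bears on the problem of optimal binomial parameters
$(m,p)$ posed in \cite[Remark 2.4]{JM}. For each $m$ at least the number of
summands, it gives a $p$ that is optimal up to an absolute factor. It says
nothing about smaller $m$.
\end{Remark}

\begin{Remark}
Matching expectations is not optimal in this sense. Let $\nu_N$ be $\Poi(1)$
conditioned on $\{0,\dots,N\}$, and let $\varepsilon_N\sim e^{-1}/(N+1)!$ be the
removed mass. Then $\delta\leq b=\varepsilon_N$. The mean of $\nu_N$ is
$1-\eta_N$, where $\eta_N=\nu_N[N]\sim N\varepsilon_N$. Comparing the atoms at
zero gives
\begin{align*}
d_{TV}\big(\nu_N,\Poi(1-\eta_N)\big)
\geq e^{-1+\eta_N}-\frac{e^{-1}}{1-\varepsilon_N}\sim\frac{N}{e}\,\varepsilon_N .
\end{align*}
\end{Remark}

\begin{proof}[Proof of Corollary \ref{cor:quot}]
Clearly $\delta\leq\beta\leq b$. By Theorem \ref{thm:main}, it suffices to prove
$b\leq\beta+C'\beta^2$. If $x_*\notin\Z$, then $V$ vanishes at both neighbouring
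integers. Hence $\mu_*$ matches a quotient and $b=\beta$.

Suppose that $x_*=\ell\in\Z$, and let $\ell+X$ have law $\mu_*$. Since $\ell$ is
not an endpoint of the support of $\mu_*$, the variance
$\sigma^2\in\{\ell,\ \ell(\ell+1),\ \ell(n-\ell)/n\}$ is at least $1/2$.
Moreover,
\begin{align}\label{eq:mgf}
\log\E e^{sX}\leq4\sigma^2s^2\qquad\text{for }|s|\leq1/(4\sigma).
\end{align}
Indeed, in the Poisson and binomial cases the left side is at most
$\sigma^2(e^{|s|}-1-|s|)$. In the geometric case it equals
$-s\ell-\log(1-\ell(e^s-1))\leq\ell s^2+4\ell^2s^2$. By \eqref{eq:mgf},
$\E X^4/\sigma^4$ is bounded by an absolute constant. The Paley--Zygmund
inequality then gives $\Pb[|X|\geq\sigma/2]\geq c$ for an absolute $c>0$.

Let $a:=V(\ell-1)\wedge V(\ell+1)$. By convexity $V(\ell+k)\geq a|k|$ for
$k\neq0$, so
\begin{align*}
\beta=\E[1-e^{-V(\ell+X)}]\geq c\,(1-e^{-a\sigma/2}).
\end{align*}
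If $\beta\leq c/16$, this implies $a\sigma\leq4\beta/c\leq1/4$. Tilt $\mu_*$ by
$e^{-ak}$ if $a=V(\ell+1)$, and by $e^{ak}$ otherwise. The tilted law matches
the quotient of $\nu$ on $\{\ell,\ell+1\}$ or on $\{\ell-1,\ell\}$,
respectively. Evaluating at $\ell$ and using \eqref{eq:mgf}, we get
\begin{align*}
1-b\geq\frac{1-\beta}{\E e^{\mp aX}}\geq(1-\beta)e^{-64\beta^2/c^2}.
\end{align*}
If $\beta>c/16$, then $b\leq1\leq256\beta^2/c^2$. This proves the claim.
\end{proof}

\subsection{Applications to ultra log-concave laws}
For $\mu=\Poi(1)$ we have $\Phi(k)=1+\log(k!\,q_k)$ and
$\Lambda^*(x)=x\log x-x+1$. Theorem \ref{thm:main} therefore takes the following
form.

\begin{Corollary}[Distance to the Poisson family]
Let $\nu$ be ultra log-concave and not a point mass, and let $g$ be the linear
interpolation of $\log(k!\,q_k)$. Then $\inf_\lambda d_{TV}(\nu,\Poi(\lambda))$
lies between $\beta/(4e)$ and $\beta$, where
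\begin{align*}
\beta=1-\min_{x\geq0}\,(x/e)^xe^{-g(x)}.
\end{align*}
In particular, for every $\lambda>0$ and every $k$ with $q_k>0$,
\begin{align*}
d_{TV}(\nu,\Poi(\lambda))\geq\frac1{4e}\Big(1-\frac{k^ke^{-k}}{k!\,q_k}\Big).
\end{align*}
\end{Corollary}

The intrinsic volume law of the unit ball of $\R^n$ has masses
$q_j\propto\binom nj/\kappa_{n-j}$ for $0\leq j\leq n$, where
$\kappa_m=\pi^{m/2}/\Gamma(1+m/2)$.

\begin{Corollary}[Poisson approximation for the unit ball]
For this law and the Poisson family, $\beta\sim\sqrt{\pi/(8n)}$ as
$n\to\infty$, and $\beta$ is attained at a parameter
$\lambda\sim\sqrt{2\pi n}$. Hence $\delta$ is of exact order $n^{-1/2}$.
\end{Corollary}

\begin{proof}
For $m=n-j\geq1$, put
\begin{align*}
\rho_j:=\frac{(j+1)q_{j+1}}{q_j}=2\sqrt\pi\,\frac{\Gamma((m+1)/2)}{\Gamma(m/2)}.
\end{align*}
Then $\rho_j\sim\sqrt{2\pi m}$ as $m\to\infty$. Also,
$\log(\rho_{j-1}/\rho_j)$ is a second difference of $\log\Gamma$ with step
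$1/2$, so it is positive and equals $(1+O(1/m))/(2m)$. In particular, the law is
ultra log-concave.

Write $\mu_*=\Poi(\lambda)$. In \eqref{eq:opt} we have
$V(j+1)-V(j)=\log(\lambda/\rho_j)$, and $V$ is minimal at $\lambda$. Thus
$\rho_{\lceil\lambda\rceil}\leq\lambda\leq\rho_0$ for large $n$, which gives
$\lambda\sim\sqrt{2\pi n}$. Summing second differences from the minimum, we
obtain, uniformly for $0\leq k\leq2\lambda$,
\begin{align*}
V(k)=(1+o(1))\frac{(k-\lambda)^2}{4n}+O\Big(\frac{1+|k-\lambda|}{n}\Big).
\end{align*}
Over this range, the $\mu_*$-integral of $V$ is $(1+o(1))\lambda/(4n)$ and that
of $V^2$ is $O(\lambda^2/n^2)$. The remaining mass of $\mu_*$ is at most
$e^{-\lambda/3}$. Hence $\beta=\int(1-e^{-V})\,d\mu_*\sim\lambda/(4n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We write $W_\pm:=\max(\pm W,0)$.

\medskip\noindent\textbf{Step I: the optimal member of the family.}
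We prove \eqref{eq:opt} and the formula for $\beta$. This step is a form of
Fenchel duality \cite{Rock}, and it applies both on $\Z$ and on $\R^d$. Define
\begin{align*}
D(\theta):=\Lambda(\theta)+\sup_x\big(\Phi(x)-\theta\cdot x\big),
\end{align*}
which equals $\log\|d\nu/d\mu_\theta\|_\infty$ when $\Lambda(\theta)<\infty$.
Fix an interior point $x_1$ of $\{\Phi>-\infty\}$.

First, $D$ is finite somewhere. Integrable log-concave functions decay
exponentially, so $\Phi-U\leq A-c|x|$ for some $A$ and some $c>0$. Also, $\Phi$
has an affine majorant. Hence, for small $\varepsilon>0$, the function
$\Phi-(1-\varepsilon)U=(1-\varepsilon)(\Phi-U)+\varepsilon\Phi$ is bounded above
by a constant $A'$. Since $\Phi$ and $U$ are finite near $x_1$, separation gives
an affine function between $\Phi$ and $(1-\varepsilon)U+A'$. Its slope $\theta$
has $D(\theta)<\infty$, because $e^{-\varepsilon U}$ is integrable.

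Next, $D$ is lower semicontinuous, and
\begin{align*}
D(\theta)\geq\Phi(x_1)+\log\int e^{\theta\cdot(x-x_1)}\mu(dx)\to\infty
\qquad\text{as }|\theta|\to\infty.
\end{align*}
So $D$ attains its minimum $D_*=-\log(1-\beta)$ at some $\theta_*$. Let
$\mu_*:=\mu_{\theta_*}$, let $x_*$ be its mean, and let
$\Psi(x):=\Phi(x)-\theta_*\cdot x+\Lambda(\theta_*)\leq D_*$.

Suppose that $\Psi(x_*)<D_*$. An upper semicontinuous concave function is the
infimum of its affine majorants, so there is an affine $L\geq\Psi$ with
$L(x_*)<D_*$. For small $\varepsilon>0$ the probability measure
$\gamma:=e^{\varepsilon(L-D_*)}\mu_*/Z_\varepsilon$ belongs to the family, and
\begin{align*}
Z_\varepsilon=1+\varepsilon(L(x_*)-D_*)+O(\varepsilon^2)<1.
\end{align*}
Since $\Psi\leq D_*+\varepsilon(L-D_*)$, we get
$d\nu/d\gamma\leq e^{D_*}Z_\varepsilon$, contradicting minimality. Thus
\eqref{eq:opt} holds with $V:=D_*-\Psi$.

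Finally, $D_*\geq\Psi(x)\geq\Phi(x)-\Lambda^*(x)$ for all $x$. Both inequalities
are equalities at $x_*=\nabla\Lambda(\theta_*)$, which gives the formula for
$\beta$.

\medskip\noindent\textbf{Step II: a halving inequality.}
Let $S\subset\Z$ be the support of $\nu$, and let $W:S\to\R$ be convex and
$\nu$-integrable, with $\int W\,d\nu\leq0$. We claim that
\begin{align}\label{eq:half}
-W(k)\leq4\,\frac{\max_jq_j}{q_k}\int W_-\,d\nu\qquad\text{for all }k\in S.
\end{align}
We may assume that $k=0$ and $W(0)<0$. Put $w_j:=q_j\wedge q_0$. Since $q$ is
unimodal, $w_j$ is nonincreasing as $j$ moves away from $0$ in either direction.
Therefore $w_{2i-1}+2w_{2i}+w_{2i+1}\leq4w_i$ for every $i\in\Z$. By convexity,
$W(\lfloor j/2\rfloor)+W(\lceil j/2\rceil)\leq W(0)+W(j)$ for $j\in S$. Hence
\begin{align*}
-\sum_{j\in S}w_j\big(W(0)+W(j)\big)
\leq\sum_{j\in S}w_j\big(W_-(\lfloor j/2\rfloor)+W_-(\lceil j/2\rceil)\big)
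\leq4\sum_{i\in S}w_iW_-(i).
\end{align*}
Using $w\leq q$ and $\int W_+\,d\nu\leq\int W_-\,d\nu$, we deduce that
\begin{align*}
-W(0)\sum_jw_j\leq\sum_{i\in S}w_i\big(3W_-(i)+W_+(i)\big)\leq4\int W_-\,d\nu.
\end{align*}
Since $w_j\geq q_jq_0/\max_iq_i$, inequality \eqref{eq:half} follows.

\medskip\noindent\textbf{Step III: the atoms next to the mean.}
Let $p_k:=\mu_*[k]$, $Y\sim\mu_*$ and $\ell:=\lfloor x_*\rfloor$. Let $B$ be the
$\{\ell,\ell+1\}$-valued random variable with mean $x_*$. Jensen's inequality,
applied to the linear interpolation, gives
\begin{align}\label{eq:cx}
\E h(B)\leq\E h(Y)\qquad\text{for every convex sequence }h.
\end{align}
We claim that
\begin{align}\label{eq:frad}
\E\Big[\frac{\max_jp_j}{p_B}\Big]\leq e.
\end{align}
This is a lattice form of an inequality of Fradelizi \cite{Fradelizi}. The
weaker version with a geometric mean in place of the expectation follows from
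\cite{MT}.

Let $m$ be a mode of $p$. After a reflection we may assume that $m\leq x_*$. On
the support of $p$, the sequence $r(k):=p_{k-1}/p_k-1$ is nondecreasing. Define
$h$ there by $h(m)=0$ and $h(k)-h(k-1)=r(k)$. Then $h$ is convex and
$0\leq h(k)\leq(k-m)r(k)$. Consequently,
\begin{align*}
\E h(Y)\leq\sum_{k:\,p_k>0}(k-m)(p_{k-1}-p_k)
\leq\sum_{k\in\Z}(k-m)(p_{k-1}-p_k)=1.
\end{align*}
Write $\varphi:=x_*-\ell$, and read $\varphi\,r(\ell+1)$ as $0$ if $\varphi=0$.
By $1+y\leq e^y$ and \eqref{eq:cx},
\begin{align*}
\E\Big[\frac{p_m}{p_B}\Big]
=\big(1+\varphi\,r(\ell+1)\big)\prod_{j=m+1}^{\ell}(1+r(j))
\leq e^{\E h(B)}\leq e.
\end{align*}

\medskip\noindent\textbf{Step IV: conclusion.}
Every member $\gamma$ of the family has the form
$\gamma[k]=e^{sk}p_k/\E e^{sY}$. On $S$, define
\begin{align*}
W(k):=\frac{\gamma[k]}{q_k}-1=(1-\beta)\frac{e^{V(k)+sk}}{\E e^{sY}}-1.
\end{align*}
This function is convex, $\int W\,d\nu=\gamma[S]-1\leq0$, and
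$\int W_-\,d\nu=d_{TV}(\nu,\gamma)$. By \eqref{eq:opt}, $V(B)=0$ almost surely.
Hence \eqref{eq:cx} gives
\begin{align*}
\E W(B)=(1-\beta)\frac{\E e^{sB}}{\E e^{sY}}-1\leq-\beta.
\end{align*}
Moreover, $q_j\leq p_j/(1-\beta)$ with equality at $j=B$, so
$\max_jq_j/q_B\leq\max_jp_j/p_B$. We apply \eqref{eq:half} at $k=B$, take
expectations and use \eqref{eq:frad}. This yields
$\beta\leq4e\,d_{TV}(\nu,\gamma)$, and the theorem follows by taking the infimum
over $\gamma$. \qed

\section{The continuous regime}\label{sec:cont}
We now work on $\R^d$. Put
\begin{align*}
t:=\frac d{d+1},\qquad c_d:=\frac{t^d}{d+1}=\frac{d^d}{(d+1)^{d+1}}.
\end{align*}
Thus $c_1=1/4$ and $1/c_d\sim ed$. The first result is a lower bound of the same
shape as \eqref{eq:JM}. Its hypothesis on $f/q$ holds in particular when $\nu$
is log-concave with respect to $\gamma$.

\begin{Theorem}\label{thm:point}
Let $\nu$ be a probability measure on $\R^d$ with log-concave density $q$ and
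barycenter $\bar x$. Let $\gamma$ be a probability measure with a density $f$
such that $f/q$ is convex on $\{q>0\}$. Then
\begin{align*}
d_{TV}(\nu,\gamma)\geq c_d\Big(1-\frac{f(\bar x)}{q(\bar x)}\Big).
\end{align*}
For every $d$, equality holds for some pair with $\gamma\neq\nu$.
\end{Theorem}

\begin{Theorem}\label{thm:cont}
Let $\mu$ have a log-concave density on $\R^d$, and let $\nu$ be log-concave
with respect to $\mu$.
\begin{enumerate}
\item[(i)] We have $\delta\leq\beta\leq e(2d+1)\,\delta$.
\item[(ii)] If $\beta>0$, then
$\displaystyle\delta\geq c_d\,\beta\Big(1-\frac{2\beta\log(2/\beta)}{1-\beta}\Big)$.
\item[(iii)] The supremum of $\beta/\delta$ over all such pairs with
$0<\delta\leq\varepsilon$ tends to $1/c_d$ as $\varepsilon\to0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Suppose that $d=1$ and the densities are differentiable at $x_*$. By
\eqref{eq:opt}, the logarithmic derivatives of the densities of $\nu$ and
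$\mu_*$ agree there. So $\beta$ is the best bound obtainable by matching
logarithmic derivatives in \cite[Theorem 4.2]{JM}. As the error tends to zero,
that bound can be improved by a factor of $4$ in some cases, and never by more.
We do not know whether $\delta\geq c_d\beta$ holds without an error term.
\end{Remark}

Both theorems rest on the next lemma. For $a=0$ its proof is the familiar
homothety argument for convex functions on convex bodies. The projective map
keeps the same constant when the center is not a mode.

\begin{Lemma}\label{lem:proj}
Let $\nu$ be a probability measure with density $q$, such that $S:=\{q>0\}$ is
convex and contains $0$. Suppose that, for some $a\in\R^d$,
\begin{align}\label{eq:ray}
q(\lambda x)\geq e^{(1-\lambda)a\cdot x}q(x)
\qquad\text{for all }x\in S,\ \lambda\in[0,1].
\end{align}
If $W:S\to\R$ is convex and $\nu$-integrable, with $\int W\,d\nu\leq0$, then
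\begin{align*}
\int W_-\,d\nu\geq-c_d\,W(0)\int\Big(1+\frac{a\cdot x}{d+2}\Big)_+\nu(dx).
\end{align*}
\end{Lemma}

\begin{proof}
Let $u(x):=a\cdot x/((d+1)(d+2))$ and $H:=\{x\in S:1+u(x)>t\}$. On $H$, define
\begin{align*}
\lambda(x):=\frac t{1+u(x)}\in(0,1),\qquad T(x):=\lambda(x)\,x.
\end{align*}
The map $T$ sends $H$ into $H$, because $H$ is convex and contains $0$. It is
injective, because $\lambda(x)=t-u(Tx)$. Its Jacobian is
\begin{align*}
J=\lambda^d\Big(1+\frac{x\cdot\nabla\lambda}{\lambda}\Big)
=\frac{t^d}{(1+u)^{d+1}}.
\end{align*}
Since $1-t=1/(d+1)$, we have
\begin{align*}
(1-\lambda)\,a\cdot x=(d+2)\Big(u+\frac{d\,u^2}{1+u}\Big)\geq(d+2)\log(1+u).
\end{align*}
By \eqref{eq:ray}, it follows that $q(Tx)J(x)\geq t^d(1+u(x))q(x)$. Convexity
gives $W_-(Tx)\geq-\lambda W(x)-(1-\lambda)W(0)$. Changing variables, we obtain
\begin{align*}
\int_HW_-\,d\nu
&\geq t^d\int_H(1+u(x))\,W_-(Tx)\,\nu(dx)\\
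&\geq-t^{d+1}\int_HW\,d\nu-t^dW(0)\int_H(1+u-t)\,d\nu.
\end{align*}
On $S\setminus H$ we use $W_-\geq-t^{d+1}W$. Adding the two estimates and using
$\int W\,d\nu\leq0$ gives
\begin{align*}
\int W_-\,d\nu\geq-t^dW(0)\int(1+u-t)_+\,d\nu.
\end{align*}
This is the claim, since $(d+1)(1+u-t)=1+a\cdot x/(d+2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Translate so that $\bar x=0$, which is an interior point of $\{q>0\}$. Let $a$
be a subgradient of $-\log q$ at $0$. The function $q(x)e^{a\cdot x}$ is
log-concave and maximal at $0$, so \eqref{eq:ray} holds. The function $W:=f/q-1$
satisfies $\int W\,d\nu\leq0$ and $\int W_-\,d\nu=d_{TV}(\nu,\gamma)$. We may
assume that $W(0)<0$. Since $\nu$ is centered, the last integral in the
statement of Lemma \ref{lem:proj} is at least $1$, and the inequality follows.

For equality, let $X\sim\nu$ be uniform on the unit ball. Then
\begin{align}\label{eq:ball}
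\E|X|=t,\qquad\E(t-|X|)_+=\int_0^tr^d\,dr=t\,c_d.
\end{align}
For $f(x):=(1+|x|-t)q(x)$, both sides of the inequality equal $t\,c_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
By Step I of Section \ref{sec:proof}, the representation \eqref{eq:opt} holds.
Translate so that $x_*=0$, and let $p$ and $q=e^{-V}p/(1-\beta)$ be the
densities of $\mu_*$ and $\nu$. Fix a member $\gamma=e^{s\cdot x}\mu_*/Z$ of the
family, and put $\Delta:=d_{TV}(\nu,\gamma)$. Jensen's inequality gives
$Z\geq1$. Hence the convex function $W:=(1-\beta)e^{V+s\cdot x}/Z-1$ on
$\{q>0\}$ satisfies
\begin{align}\label{eq:W}
W(0)\leq-\beta,\qquad\int W\,d\nu\leq0,\qquad\int W_-\,d\nu=\Delta.
\end{align}

\noindent(i) Fradelizi's inequality \cite{Fradelizi} states that a log-concave
density $p$ on $\R^d$ with barycenter $0$ satisfies $\sup p\leq e^dp(0)$. Since
$V\geq0=V(0)$, also $\sup q\leq e^dq(0)$. For $0<\lambda<1$, it follows that
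$q(\lambda x)\geq q(x)^\lambda q(0)^{1-\lambda}\geq e^{-d(1-\lambda)}q(x)$. By a
change of variables, convexity and \eqref{eq:W},
\begin{align*}
\Delta\geq\lambda^de^{-d(1-\lambda)}\int W_-(\lambda x)\,\nu(dx)
\geq\lambda^de^{-d(1-\lambda)}(1-\lambda)\beta.
\end{align*}
For $\lambda=2d/(2d+1)$, the right side is at least $\beta/(e(2d+1))$.

\smallskip\noindent(ii) Let $a$ be a subgradient of $-\log p$ at $0$. Then
\eqref{eq:ray} holds for $p$. It also holds for $q$, because
$V(\lambda x)\leq V(x)$. Put $z(x):=a\cdot x/(d+2)$. Lemma \ref{lem:proj} and
\eqref{eq:W} give
\begin{align}\label{eq:z}
\Delta\geq c_d\,\beta\Big(1+\int z\,d\nu\Big).
\end{align}
Write $\mu_*=(1-\beta)\nu+\beta\eta$, where $\eta\leq\mu_*/\beta$ is a
probability measure. Integrating \eqref{eq:ray} for $p$ with $\lambda=1/2$ shows
that $\int e^{a\cdot x/2}\mu_*(dx)\leq2^d$. By Jensen's inequality,
\begin{align*}
\int z\,d\eta\leq\frac2{d+2}\log\frac{2^d}{\beta}\leq2\log\frac2\beta.
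\end{align*}
Since $\mu_*$ is centered, $\int z\,d\nu=-\frac{\beta}{1-\beta}\int z\,d\eta$.
Substituting in \eqref{eq:z} proves (ii).

\smallskip\noindent(iii) By (i), $\beta\to0$ uniformly as $\delta\to0$, so (ii)
shows that the limit is at most $1/c_d$. For the reverse inequality, let $\mu$
be uniform on the unit ball and let $\nu\propto e^{-\varepsilon|x|}\mu$. As in
Remark \ref{rem:const}, $\theta=0$ attains $\beta$. By \eqref{eq:ball},
\begin{align*}
\beta=\varepsilon t+O(\varepsilon^2),\qquad
\delta\leq d_{TV}(\nu,\mu)=\varepsilon t\,c_d+O(\varepsilon^2).
\end{align*}
Moreover, $\delta>0$ by (i). This proves (iii).
\end{proof}

For a particular reference the dependence on the dimension can be smaller. The
family of a Gaussian consists of its translates, and here the correct order is
$\sqrt d$.

\begin{Theorem}
Let $\mu$ be the standard Gaussian measure on $\R^d$, and let $\nu$ be
log-concave with respect to $\mu$. Then
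$\delta\leq\beta\leq26\sqrt d\,\delta$. The factor $26\sqrt d$ cannot be
replaced by a number below $\sqrt{2d}$.
\end{Theorem}

\begin{proof}
We keep the notation of the previous proof, so that $\mu_*$ is standard Gaussian
after translation. Let $A:=\{x:|x|^2\geq d-\sqrt{2d}\}$. Cantelli's inequality
gives $\mu_*[A]\geq1/2$. Translating a centered Gaussian does not increase the
mass of a centered ball, so $\gamma[A]\geq1/2$ and $\nu[A]\geq1/2-\Delta$.

Let $\tau:=1/(2\sqrt d)$ and $\lambda:=e^{-\tau}$. For $x\in A$ with $q(x)>0$,
the inequality $V(\lambda x)\leq V(x)$ gives
\begin{align*}
\log\frac{\lambda^dq(\lambda x)}{q(x)}
\geq-d\tau+(\tau-\tau^2)|x|^2\geq-d\tau^2-\tau\sqrt{2d}\geq-1.
\end{align*}
By \eqref{eq:W} we have $\int_AW\,d\nu\leq\int W_+\,d\nu\leq\Delta$. Therefore
\begin{align*}
e\Delta\geq\int_AW_-(\lambda x)\,\nu(dx)
\geq(1-\lambda)\beta\Big(\frac12-\Delta\Big)-\Delta
\geq\frac{(1-\lambda)\beta}{2}-2\Delta.
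\end{align*}
Since $1-\lambda\geq3/(8\sqrt d)$, we get
$\beta\leq\frac{16}3(e+2)\sqrt d\,\Delta\leq26\sqrt d\,\Delta$.

For the last claim, take $\nu\propto e^{-\varepsilon|x|^2}\mu$ and $X\sim\mu$.
As $\varepsilon\to0$, we have $\beta=\varepsilon d+O(\varepsilon^2)$, while
\begin{equation*}
\delta\leq\frac\varepsilon2\,\E\big||X|^2-d\big|+O(\varepsilon^2)
\leq\varepsilon\sqrt{d/2}+O(\varepsilon^2).\qedhere
\end{equation*}
\end{proof}

\end{document}
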